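# Identifying the Distribution of Present Bias from Completion Times under Date-Dependent Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidhues and Strack show that, when the distribution of costs is unknown, the date at which a task is completed cannot identify present bias. We show that completion dates identify its whole population distribution once the payment for the task varies with the date. Each person is observed once, under a deadline and a payment schedule announced in advance. Utility is linear in money, and nobody overestimates her own present bias. A person's costs are i.i.d. draws from her own unknown atomless distribution and are sometimes positive. Costs are uniformly bounded, and discount factors are bounded away from zero. Heterogeneity is otherwise unrestricted. Aggregate completion probabilities for all schedules and deadlines then identify the joint distribution of present bias, naivete, long-run patience, cost distributions and non-completion penalties, up to one normalization that does not affect behavior. No finite set of deadlines suffices for this conclusion. With at most $N$ types, however, one deadline of $6N-2$ periods identifies the distribution of present bias and naivete, even if cost distributions change over time. Finally, for an unpleasant task with arbitrarily correlated costs, present bias makes the cross-effects of the first two payments asymmetric in a fixed direction. The total asymmetry equals the average money value of the bias.

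## 1 Introduction

People file taxes, pay fines and hand in reports at the last minute, and present bias is a leading explanation (Laibson, 1997; O'Donoghue and Rabin, 1999, 2001). Completion dates are recorded routinely, and they have been used to estimate the bias under parametric assumptions (Martinez, Meier and Sprenger, 2023). Heidhues and Strack (2021) show how much such assumptions matter. An agent may wait because she is present-biased or because she hopes for a cheaper day. If her cost distribution is unknown, every non-decreasing profile of interior completion rates fits every degree of present bias. These authors obtain bounds for a sophisticated agent whose continuation values are also elicited, and they note that unobserved heterogeneity makes the problem harder still.

This leaves open whether completion dates can ever tell us how many people are present-biased, by how much, and who is aware of it. We study the question in the model of Heidhues and Strack with one addition. The analyst observes the population under different payment schedules, such as early-filing bonuses or escalating late fees. She elicits no valuations or beliefs and offers no commitment devices.

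Varying payments does not obviously solve the problem. Each person completes the task once, so her cost distribution is never observed. Those who remain at a given date are a selected group. And since people look ahead, a future payment changes today's cutoff by an amount that depends nonlinearly on the person's unknown type. Our main result is that the population is nevertheless identified.

Section 2 sets up the model. Throughout, utility is linear in money, nobody overestimates her present bias, costs are uniformly bounded, and discount factors are bounded away from zero. Section 3 gives an example, and Section 4 derives the recursive structure.

Section 5 allows arbitrary serial correlation, learning and non-stationarity. In a time-consistent population, tomorrow's payment reduces completion today exactly as much as today's payment reduces completion tomorrow. For an unpleasant task, we show that in the first two periods present bias makes the former effect larger, whether people are naive or sophisticated (Theorem 1). The asymmetry therefore cannot cancel in the aggregate. Integrated over all values of the two payments, it equals the average money value of present bias.

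Section 6 establishes the main result. Suppose each person's costs are i.i.d. draws from her own atomless distribution and are sometimes positive. Then completion probabilities for all schedules and deadlines identify the joint distribution of present bias, perceived present bias, the long-run discount factor, the cost distribution and the penalty, up to one normalization (Theorem 2). The type space is infinite-dimensional, and the components of a type may be correlated in any way.

The proof has two main steps. First, raising all payments within a block of periods has the same effect there as lowering the value of what follows the block. Integrating over the level of payments therefore removes the unknown continuation value. Doing so block by block makes one spell act like many separate experiments on the same person. Second, what survives this integration still determines a person's preferences and cost distribution, if blocks are three periods long. Section 6 also covers serially correlated costs, provided there is no long-run discounting and information about distant costs fades.

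Section 7 fixes the deadline. With at most $N$ types, $6N-2$ periods identify the distribution of present bias and naivete (Theorem 3). Here costs must be independent over time, atomless and sometimes positive, but they need not be stationary. Without a bound on the number of types, no finite set of deadlines identifies the full population (Theorem 4). Section 8 concludes.

The closest positive results use other data or restrict the shocks. Abbring, Daljord and Iskhakov (2020) and Tsubota (2022) obtain set and point identification, respectively, for a sophisticated agent whose shock distribution is known. Mahajan, Michel and Tarozzi (2025) allow finitely many preference types in a dynamic discrete choice model. They identify the type shares and the preferences of time-consistent and sophisticated agents, and they bound those of naive agents. Bunting (2023) allows continuous, finite-dimensional heterogeneity with logit shocks and a known exponential discount factor. Strack and Taubinsky (2022) show that willingness to pay, elicited at two dates, identifies time inconsistency despite taste shocks. To our knowledge, no earlier result identifies the distribution of present bias and naivete from completion dates when each person has her own unknown cost distribution.

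## 2 Setup

An agent can complete a task once, in one of the periods $t=1,\dots,T$. Doing so in period $t$ has an immediate utility cost $c_t$, which may be negative. Her information $\mathcal I_t$ grows over time and includes $c_t$. Before period 1 she is told the deadline $T$ and a *schedule* $m=(m_1,\dots,m_T)\in\mathbb R^T$. If she completes the task in period $t$, she receives $m_t$ in period $T+1$. If she never does, she suffers a penalty $\ell\in(-\infty,\infty]$ in period $T+1$. The task is mandatory if $\ell=\infty$.

Utility is linear in money, with a marginal utility that the agent knows from the start, and we measure $c_t$ and $\ell$ in these units. All payments are made on one date, so the agent never compares money received at different times.

Self $t$ maximizes the expectation of
$$u_t+\beta\sum_{s=t+1}^{T+1}\delta^{s-t}u_s$$
and believes that later selves use $\hat\beta$ in place of $\beta$. We assume $0<\beta\le\hat\beta\le1$ and $0<\delta\le 1$. The agent is time-consistent if $\beta=1$, sophisticated if $\hat\beta=\beta$, and fully naive if $\hat\beta=1$. She plays the perception-perfect equilibrium of O'Donoghue and Rabin (2001) and waits when indifferent. With $m=0$ and i.i.d. costs, this is the model of Heidhues and Strack.

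A *population* is a probability distribution over agents. We assume throughout that for some constant $C$, which the analyst need not know, all agents have $|c_t|\le C$ and $\beta,\delta\ge 1/C$. Deadlines and schedules are assigned independently of agents' characteristics, and they affect neither costs nor information.

Let $\tau$ be the completion date, with $\tau=T+1$ if the task is never completed. The *data for deadline $T$* are the population distributions of $\tau$ for all $m\in\mathbb R^T$. Data *identify* an object if any two populations that satisfy the stated assumptions and generate these data agree on it.

Some results restrict costs further. Costs are *independent* if, for each agent, $c_t$ is independent of $\mathcal I_{t-1}$. They are *stationary* if each agent's $c_t$ has the same distribution $F$ for all $t$ and $T$. They are *regular* if each agent's $c_t$ has an atomless distribution and is positive with positive probability.

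## 3 An Example on the Role of Date-Dependent Payments

**Example 1.** Let $T=2$, $\delta=1$ and $\ell=0$, and consider three agents with deterministic costs. The first is time-consistent and has $(c_1,c_2)=(2,1)$. The other two have $\beta=1/2$ and $c_1=c_2=1/2$. One of them is fully naive and the other is sophisticated.

If $m_1=m_2$, the three behave identically. They never act in period 1, and they act in period 2 exactly when the payment exceeds $1$. If the payments may differ, each acts in period 1 when $m_1$ exceeds a reservation price $R(m_2)$:
$$R^{\rm cons}(v)=2+(v-1)^+,\qquad R^{\rm naive}(v)=1+(v-\tfrac12)^+,\qquad R^{\rm soph}(v)=1+(v-\tfrac12)\mathbf 1_{v>1}.$$

The time-consistent agent's reservation price rises at a rate equal to her probability of acting tomorrow if she waits. The naive agent's price already rises on $(1/2,1)$, in response to payments she will not collect. The sophisticate's price jumps at $v=1$, where the payment starts to overcome her future reluctance. For both biased agents the excess rise is $1/2$. Its size reflects present bias, and its location reflects naivete.

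The analyst does not see individual reservation prices. The rest of the paper recovers this information from aggregates.

## 4 Preliminary Analysis: Recursive Structure

Define
$$\gamma=\beta/\hat\beta\in[\beta,1],\qquad x_t=\frac{c_t}{\beta\,\delta^{T+1-t}} .$$
Thus $x_t$ is the payment that compensates Self $t$ for doing the task now. Earlier selves put the same cost at $\beta x_t$. We call $(1-\beta)x_t$ the *money value of present bias*.

**Lemma 1 (Recursive Characterization).** *Self $t$ completes the task if and only if $x_t<m_t-W_t$, where $W_T=-\ell$ and*
$$W_{t-1}=\mathbb E\big[W_t+(m_t-W_t-\beta x_t)\mathbf 1_{\gamma x_t<m_t-W_t}\,\big|\,\mathcal I_{t-1}\big].\tag{1}$$
*If $\ell=\infty$, the first step reads $W_{T-1}=m_T-\beta\,\mathbb E[x_T\mid\mathcal I_{T-1}]$. In particular, $W_t$ depends on the schedule only through $m_{t+1},\dots,m_T$.*

*Proof.* Divide Self $t$'s utility by $\beta\delta^{T+1-t}$. Completion now is then worth $m_t-x_t$, completion in period $s>t$ is worth $m_s-\beta x_s$, and non-completion is worth $-\ell$. For a self with parameter $\hat\beta$, divide by $\hat\beta\delta^{T+1-t}$ instead. The first value becomes $m_t-\gamma x_t$, and the others are unchanged. The actual and the predicted Self $t$ hold the same beliefs about later selves, so they assign the same value $W_t$ to waiting. The former acts if $x_t<m_t-W_t$ and the latter if $\gamma x_t<m_t-W_t$. Backward induction gives (1). ∎

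With independent costs, $W_t$ is deterministic for each agent. For a given agent, let $z_t=m_t-W_t$ be her cutoff, and put
$$S_t(z)=\mathbb P[x_t\ge z],\qquad \varphi_t(z)=\mathbb E\big[z\mathbf 1_{\gamma x_t\ge z}+\beta x_t\mathbf 1_{\gamma x_t<z}\big].$$
Her probability of not completing the task by period $k$ is $\prod_{t\le k}S_t(z_t)$. Whenever $z_t$ is finite, (1) becomes
$$z_{t-1}=m_{t-1}-m_t+\varphi_t(z_t).\tag{2}$$
For fixed $T$, some $M$ bounds every agent's $|x_t|$. The definitions then give
$$S_t(z)=1,\ \ \varphi_t(z)=z\ \text{ for }z\le -M;\qquad |\varphi_t(z)|\le M\ \text{ for }z\ge -M;\qquad S_t(z)=0\ \text{ for }z>M.\tag{3}$$

## 5 Present Bias Makes Cross-Effects Asymmetric

Fix $T\ge3$ and $m_3,\dots,m_T$. (The case $T=2$ is also allowed if all penalties are finite.) Let $q_t(u,v)$ be the share of the population that completes the task in period $t$ when $(m_1,m_2)=(u,v)$. For a rectangle $D=[u_0,u_1]\times[v_0,v_1]$, define
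$$\Lambda(D)=\int_{u_0}^{u_1}\big[q_1(u,v_0)-q_1(u,v_1)\big]du-\int_{v_0}^{v_1}\big[q_2(u_0,v)-q_2(u_1,v)\big]dv .$$
If $q$ is smooth, this is the integral over $D$ of $\partial q_2/\partial m_1-\partial q_1/\partial m_2$.

**Theorem 1 (Asymmetry).** *Suppose $c_2\ge0$ for every agent with $\beta<1$. Costs need not be independent, stationary or regular. Then for every rectangle $D$,*
$$0\le\Lambda(D)\le\mathbb E[(1-\beta)x_2],$$
*where the expectation is over agents and costs. As $D$ increases to $\mathbb R^2$, $\Lambda(D)$ converges to the upper bound.*

**Corollary 1.** *If in addition $\mathbb E[(1-\beta)x_2]>0$, there is a finite set of schedules on which no time-consistent population reproduces the data.*

The intuition is that of Example 1. A naive agent overreacts to tomorrow's payment because she overestimates her chance of collecting it. A sophisticate overreacts because the payment corrects her future behavior. The first effect totals $(1-\gamma)x_2$ and the second $(\gamma-\beta)x_2$, so their sum does not depend on naivete.

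Symmetry of cross-effects under utility maximization is classical (McFadden, 1981), and Abaluck and Adams-Prassl (2021) use its failure to measure inattention. Carrera et al. (2022) use the premium that people place on future incentives to measure perceived present bias. The upper bound in Theorem 1 is a gap between ex post and ex ante valuations of the kind studied by Strack and Taubinsky (2022). Theorem 1 finds this gap in completion shares and shows that every rectangle bounds it from below.

The theorem delivers only an average. It does not say whether everyone is slightly biased or a few people are severely biased.

## 6 The Distribution of Time Preferences Is Identified

With independent and stationary costs, an agent's *type* is $(\beta,\hat\beta,\delta,F,\ell)$. A population is a Borel distribution over types, where the set of distributions $F$ carries the weak topology.

One normalization is needed. If $\beta=\delta=1$, adding a constant to all costs and to $\ell$ changes no choice. Whenever costs are stationary, we therefore normalize the mean of $F$ to zero for such agents. This preserves regularity and boundedness.

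**Theorem 2 (Identification).** *Suppose costs are independent, stationary and regular. Then the data for all deadlines identify the joint distribution of $(\beta,\hat\beta,\delta,F,\ell)$.*

In particular, the data identify the shares of time-consistent, sophisticated, partially naive and fully naive people. They also identify how present bias covaries with patience and with costs. The next two subsections give the main steps. All remaining proofs are in the Appendix.

### 6.1 One Spell Acts Like Many

A *window* is a block of three consecutive periods, which we label $1,2,3$. Write its payments as $(u+b+a,\;u+b,\;u)$, and let $W$ be the agent's continuation value at its end. By (2), she passes through the window without acting with probability $P(u-W;a,b)$, where
$$P(z;a,b)=S_3(z)\;S_2\big(b+\varphi_3(z)\big)\;S_1\big(a+\varphi_2(b+\varphi_3(z))\big).$$
Everything after the window enters only through $u-W$. It therefore drops out of
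$$Q(a,b)=\int_{\mathbb R}\big[P(u-W;-\infty,b)-P(u-W;a,b)\big]\,du .\tag{4}$$
We work with the Laplace transform
$$H(\xi,\eta)=\xi\eta(\xi-\eta)\iint e^{-\xi a-\eta b}\,Q(a,b)\,da\,db,\qquad 0<\eta<\xi .$$
For the same agent, define
$$A(\xi)=\mathbb E\,e^{-\xi x_1},\qquad K_t(\xi,\eta)=(\xi-\eta)\int_{\mathbb R}S_t(z)\,e^{\xi\varphi_t(z)-\eta z}\,dz\quad(\xi>\eta).$$

**Lemma 2 (Separation of Windows).** *Suppose costs are independent.*

*i) The functions $A$, $K_t$ and $H$ extend to entire functions. They satisfy $K_t(\xi,\xi)=1$ and*
$$H(\xi,\eta)=A(\xi)\,K_2(\xi,\eta)\,K_3(\eta,0).\tag{5}$$

*ii) Let $3J<T$, and let $H_j$ belong to the window $\{3j-2,3j-1,3j\}$. For all complex $\xi_j,\eta_j$ and real $y$, the data for deadline $T$ identify the population averages*
$$\mathbb E\Big[\prod_{j=1}^JH_j(\xi_j,\eta_j)\Big]\qquad\text{and}\qquad\mathbb E\Big[S_T(y+\ell)\prod_{j=1}^JH_j(\xi_j,\eta_j)\Big].$$

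Part ii) supplies the product moments that $J$ separate experiments on each person would supply. Integrating over an additive regressor goes back to Lewbel (2000). That time-varying regressors can substitute for repeated spells is known from Brinch (2007) and Heckman and Navarro (2007). The difficulty here is that every later payment enters every earlier cutoff in a type-dependent way. We overcome it by integrating out the windows one at a time, earliest first.

### 6.2 Three Periods Reveal an Agent's Preferences

The integral in (4) discards the level of payments, which is what would ordinarily trace out the cost distribution. The next lemma shows that enough information remains.

**Lemma 3 (One Window Suffices).** *Consider two agents with independent and regular costs, and mark the second by tildes. Suppose $H=\tilde H$ for some window.*

*i) The agents have the same $\beta$ and the same $\hat\beta$.*

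*ii) If their costs are stationary, they also have the same $\delta$ and the same $F$.*

Only the product (5) is known, so a factor could in principle be moved from one of its terms to another. Since $K_2$ equals one on the diagonal, such a factor has neither zeros nor poles. It must then be an exponential, which corresponds to a shift of costs. (Arguments of this kind are familiar from phase retrieval.) We thus learn, up to a common shift, both how the agent behaves in the middle period and how she values that period in advance. Comparing the two yields $\beta$ and $\hat\beta$, as in Example 1.

Under stationarity, the functions $H_j$ are copies of one function, rescaled by powers of $\delta$. Varying the deadline lets the analyst undo the rescaling. Lemma 2 then gives all population moments of this function, and Lemma 3 translates its distribution into that of $(\beta,\hat\beta,\delta,F)$. A deconvolution in the last period recovers the penalty.

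### 6.3 Serially Correlated Costs

For daily decisions it is natural to set $\delta=1$, and in this case independence can be relaxed. Let each agent have a process $(c_t,\mathcal I_t)_{t\ge1}$, of which deadline $T$ uses the first $T$ periods. Her *information fades* if, for every bounded Borel function $g$,
$$\sup_t\ \mathbb E\,\Big|\,\mathbb E[g(c_{t+n})\mid\mathcal I_t]-\int g\,dF\,\Big|\longrightarrow0\qquad\text{as }n\to\infty .$$
This allows persistent costs and private advance signals. The speed of convergence may be unknown and may differ across agents.

**Corollary 2.** *Suppose that $\delta=1$ for all agents, that costs are stationary and regular, and that information fades. Then the data for all deadlines identify the joint distribution of $(\beta,\hat\beta,F,\ell)$.*

The analyst can make the task attractive only on widely spaced dates, and behavior then approaches that under independent costs.

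## 7 Identification with a Single Deadline

Under one fixed schedule, freely time-varying cost distributions can explain any pattern of completion, as Heidhues and Strack point out. With varying schedules and finitely many types, stationarity is no longer needed. A type now consists of $(\beta,\hat\beta,\delta,\ell)$ and a cost distribution for each period.

**Theorem 3 (Finitely Many Types).** *Suppose there are at most $N$ types, and costs are independent and regular. Then the data for any one deadline $T\ge6N-2$ identify the joint distribution of $(\beta,\hat\beta)$. If costs are also stationary, these data identify the joint distribution of $(\beta,\hat\beta,\delta,F)$.*

For a homogeneous population, four periods suffice. In general the proof uses $2N-1$ windows. This is the number of draws that identifies a nonparametric mixture of $N$ i.i.d. processes (Vandermeulen and Scott, 2019), although our windows need not be identically distributed.

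Some growth of the horizon is unavoidable if the whole population is to be recovered.

**Theorem 4 (No Fixed Horizon Suffices).** *Fix $\bar T$ and $(\beta,\hat\beta,\delta,\ell)$. There are two finite populations with these parameters and with independent, stationary and regular costs that have no type in common but generate the same data for every $T\le\bar T$.*

These populations differ only in their cost distributions. We do not know whether some fixed deadline identifies the marginal distribution of $\beta$ under unrestricted heterogeneity.

## 8 Discussion

The non-identification found by Heidhues and Strack is a property of completion dates observed under a single payment schedule. Under the assumptions of Theorem 2, the same outcome variable determines the whole population once schedules and deadlines vary.

Theorems 2 and 3 concern identification and make no claim about precision. They use a continuum of schedules, and Theorem 2 uses moments of every order, so estimation will require regularization or additional structure. Corollary 1 is closer to practice, since it varies only two payments on a finite grid.

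Our proofs of Theorems 2 and 3 do not cover costs with atoms or unbounded support, or agents with $\hat\beta<\beta$. All our results assume that agents remember the task and that their marginal utility of money does not change with new information. The role of the last assumption is emphasized by Strack and Taubinsky (2022).

## Appendix

**Proof of Theorem 1.** Condition on the agent and on $\mathcal I_1$. Write $\mathbb E_1$ and $\mathbb P_1$ for a regular conditional distribution of $(x_2,W_2)$. By Lemma 1, $W_2$ does not depend on $(u,v)$, and the agent acts in period 1 exactly when $u>R(v)$, where
$$R(v)=x_1+\mathbb E_1\big[W_2+(v-W_2-\beta x_2)\mathbf 1_{\gamma x_2<v-W_2}\big].$$
If she waits, she acts in period 2 with probability $G(v)=\mathbb P_1[x_2+W_2<v]$. Put
$$\Gamma(v)=\int_{-\infty}^vG(s)\,ds=\mathbb E_1(v-W_2-x_2)^+ .$$
Then $R=x_1+\mathbb E_1W_2+\Gamma+\Delta$, where
$$\Delta(v)=\mathbb E_1\big[(v-W_2-\gamma x_2)^+-(v-W_2-x_2)^++(\gamma-\beta)x_2\mathbf 1_{\gamma x_2<v-W_2}\big].$$
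If $\beta=1$, then $\gamma=1$ and $\Delta=0$. Otherwise $x_2\ge0$. In both cases $\Delta$ is non-decreasing, with limit $0$ at $-\infty$ and limit $(1-\beta)\mathbb E_1x_2$ at $+\infty$. Hence $R$ is non-decreasing.

We have $q_1(u,v)=\mathbb P[R(v)<u]$ and $q_2(u,v)=\mathbb E[\mathbf 1_{u\le R(v)}G(v)]$. Therefore $\Lambda(D)=\mathbb E\,\lambda(D)$, where
$$\lambda(D)=\operatorname{Leb}\{u\in[u_0,u_1]:R(v_0)<u\le R(v_1)\}-\int_IG(v)\,dv$$
and $I=\{v\in[v_0,v_1]:u_0\le R(v)<u_1\}$ is a possibly empty interval. For any $v<v'$ in $I$, the first term is at least $R(v')-R(v)\ge\Gamma(v')-\Gamma(v)$. Letting $v$ and $v'$ approach the ends of $I$ gives $\lambda(D)\ge0$.

The function $\lambda$ is additive when a rectangle is cut in two, so it increases with $D$. As $u_0\to-\infty$ and $u_1\to\infty$, it tends to
$$R(v_1)-R(v_0)-\Gamma(v_1)+\Gamma(v_0)=\Delta(v_1)-\Delta(v_0).$$
Its supremum over rectangles is thus $(1-\beta)\mathbb E_1x_2$. Monotone convergence completes the proof. ∎

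**Proof of Corollary 1.** Choose $D$ with $\Lambda(D)>0$. Every time-consistent population has $\Lambda(D)=0$ by Theorem 1. In any population covered by that theorem, $q_1$ is non-decreasing in $u$ and $q_2$ is non-decreasing in $v$, because $R$ and $G$ are non-decreasing. So the values of $q$ on a grid of mesh $\varepsilon$ on the boundary of $D$, including its corners, determine each of the four boundary integrals up to $\varepsilon$. Take $4\varepsilon<\Lambda(D)$. ∎

**Proof of Lemma 2.** *i)* The integrand in (4) is non-negative and equals
$$S_3(z)\,S_2(z_2)\,\big[1-S_1(a+\varphi_2(z_2))\big],\qquad z=u-W,\quad z_2=b+\varphi_3(z).$$
We use Tonelli's theorem and integrate over $a$, then $b$, then $z$. For $0<\eta<\xi$,
$$\int e^{-\xi a}\big[1-S_1(a+\varphi_2(z_2))\big]da=\frac{A(\xi)}{\xi}\,e^{\xi\varphi_2(z_2)},$$
$$\int e^{-\eta b}S_2(z_2)\,e^{\xi\varphi_2(z_2)}db=\frac{K_2(\xi,\eta)}{\xi-\eta}\,e^{\eta\varphi_3(z)},\qquad \int S_3(z)\,e^{\eta\varphi_3(z)}dz=\frac{K_3(\eta,0)}{\eta}.$$
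This gives (5). By (3),
$$K_t(\xi,\eta)=e^{-M(\xi-\eta)}+(\xi-\eta)\int_{-M}^MS_t(z)\,e^{\xi\varphi_t(z)-\eta z}dz .$$
So $K_t$ is entire and $K_t(\xi,\xi)=1$. The function $A$ is entire with $|A(\xi)|\le e^{M|\xi|}$. Hence $H$ is entire, $H(0,0)=1$, and $H$ is bounded on compact sets uniformly over agents.

*ii)* By (3), the integrand in (4) vanishes for $z>M$ and for $z<-M-|a|-|b|$. Thus
$$0\le Q(a,b)\le2M+|a|+|b| .\tag{6}$$
Parametrize the payments in window $j$ by $(u_j,a_j,b_j)$, and fix the payments after period $3J$. For $3J\le k\le T$, the analyst observes
$$\mathbb P[\tau>k]=\mathbb E\Big[Y\prod_{j=1}^JP_j(u_j-W_{3j};a_j,b_j)\Big],\qquad Y=\prod_{3J<t\le k}S_t(z_t).$$
Each $W_{3j}$ is finite because $3j<T$. We claim that for $i=0,\dots,J$ the function
$$\Phi_i=\mathbb E\Big[Y\prod_{j\le i}Q_j(a_j,b_j)\prod_{j>i}P_j(u_j-W_{3j};a_j,b_j)\Big]$$
is identified. This holds for $i=0$.

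By Lemma 1, neither $Y$ nor any $W_{3j}$ with $j\ge i$ depends on $(u_i,a_i,b_i)$. The factors $Q_j$ with $j<i$ do not depend on them either. So in $\Phi_{i-1}$ these variables occur only as the displayed arguments of $P_i$. By (6) and bounded convergence, we may let $a_i\to-\infty$ under the expectation. Tonelli's theorem then gives
$$\Phi_i=\int\Big[\lim_{a_i\to-\infty}\Phi_{i-1}-\Phi_{i-1}\Big]du_i ,$$
which proves the claim.

Taking Laplace transforms of $\Phi_J$ identifies $\mathbb E[Y\prod_jH_j(\xi_j,\eta_j)]$ for $0<\eta_j<\xi_j$. This expectation is entire by the uniform bound in i), so it is identified everywhere.

The choice $k=3J$ gives the first average. For the second, take $k=T$ and $m_T=y$, and let the payments in periods $3J<t<T$ tend to $-\infty$. For each agent, (1) and (3) show that $Y$ eventually equals $S_T(y+\ell)$, and bounded convergence applies. ∎

**Proof of Lemma 3.** Write $K,S,\varphi,x$ for $K_2,S_2,\varphi_2,x_2$, and let $B(\eta)=K_3(\eta,0)$.

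*Step 1: the factors agree up to an exponential.* Setting $\xi=\eta$ in (5) gives $AB=\tilde A\tilde B$. All four functions equal one at the origin, so $\rho=\tilde A/A=B/\tilde B$ is meromorphic and $\rho(0)=1$. The equality $H=\tilde H$ becomes
$$\rho(\eta)\,K(\xi,\eta)=\rho(\xi)\,\tilde K(\xi,\eta).\tag{7}$$
Suppose $\rho$ has a pole at $\eta_0$. For every $\xi$ at which $\rho$ is finite, the right side of (7) is entire in $\eta$, which forces $K(\xi,\eta_0)=0$. By continuity $K(\eta_0,\eta_0)=0$, contradicting Lemma 2. Exchanging the agents shows that $\rho$ has no zeros.

So $A$ and $\tilde A$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, two entire functions of order at most one with this property have as their ratio the exponential of an affine function. Since $\rho(0)=1$ and $\rho>0$ on $\mathbb R$, we get $\rho(\xi)=e^{-\kappa\xi}$ for some real $\kappa$. Therefore
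$$\tilde x_1\overset d=x_1+\kappa,\qquad \tilde K(\xi,\eta)=e^{\kappa(\xi-\eta)}K(\xi,\eta).\tag{8}$$

*Step 2: the middle period is determined up to a shift.* On the open set of real $\xi>\eta$, the function $K/(\xi-\eta)$ is the two-sided Laplace transform of the image of $S(z)\,dz$ under $z\mapsto(\varphi(z),z)$. By (8) and uniqueness of Laplace transforms, the second agent's measure is the translate of the first agent's by $(\kappa,\kappa)$.

The functions $S$ and $\varphi$ are continuous because costs are atomless. Comparing the marginals in the second coordinate gives $\tilde S(z+\kappa)=S(z)$, that is, $\tilde x\overset d=x+\kappa$. Let $\underline x<\bar x$ be the ends of the support of $x$. Each measure is carried by a graph, so $\tilde\varphi(z+\kappa)=\varphi(z)+\kappa$ for almost every $z<\bar x$, and hence for all $z\le\bar x$. Put
$$\psi(z)=z-\varphi(z)=\mathbb E\big[(z-\beta x)\mathbf 1_{\gamma x<z}\big].$$
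Regularity gives $\bar x>0$, so $\gamma\bar x\le\bar x$, and $\psi$ is affine with slope one on $[\bar x,\infty)$. The same holds for $\tilde\psi$ on $[\bar x+\kappa,\infty)$. Thus
$$\tilde\psi(z+\kappa)=\psi(z)\qquad\text{for all }z\in\mathbb R.\tag{9}$$

*Step 3: the agents have the same $\gamma$.* We show that $\psi$ determines both $\gamma\underline x$ and $\gamma\bar x$.

First, $\psi$ vanishes to the left of $\gamma\underline x$. For $w$ slightly above $\underline x$,
$$\psi(\gamma w)=\mathbb E\big[\{\beta(w-x)+(\gamma-\beta)w\}\mathbf 1_{x<w}\big]\ne0 .$$
Indeed, the event $x<w$ has positive probability. On it, the term in braces is positive if $\gamma=\beta$ or $\underline x\ge0$, and is close to $(\gamma-\beta)\underline x<0$ otherwise. So $\gamma\underline x$ is the largest point to the left of which $\psi$ vanishes.

Second, $\psi(z)=z-\beta\,\mathbb Ex$ to the right of $\gamma\bar x$. For $w$ slightly below $\bar x$,
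$$\gamma w-\beta\,\mathbb Ex-\psi(\gamma w)=\mathbb E\big[\{\beta(w-x)+(\gamma-\beta)w\}\mathbf 1_{x>w}\big]\ne0 .$$
Here the term in braces is negative if $\gamma=\beta$, and is close to $(\gamma-\beta)\bar x>0$ otherwise. So $\gamma\bar x$ is the smallest point to the right of which $\psi(z)-z$ is constant.

By (9), therefore,
$$\tilde\gamma(\underline x+\kappa)=\gamma\underline x+\kappa,\qquad \tilde\gamma(\bar x+\kappa)=\gamma\bar x+\kappa .$$
Subtracting gives $\tilde\gamma=\gamma$, and then $\gamma\kappa=\kappa$.

*Step 4: the agents have the same $\beta$.* Using $\gamma(x+\kappa)=\gamma x+\kappa$, we have
$$\psi(z)=\mathbb E(z-\gamma x)^++(\gamma-\beta)\,\mathbb E[x\mathbf 1_{\gamma x<z}],$$
$$\tilde\psi(z+\kappa)=\mathbb E(z-\gamma x)^++(\gamma-\tilde\beta)\,\mathbb E[(x+\kappa)\mathbf 1_{\gamma x<z}].$$
These agree for all $z$, so $(\gamma-\beta)x=(\gamma-\tilde\beta)(x+\kappa)$ almost surely. As $x$ is not constant, $\tilde\beta=\beta$ and $(\gamma-\beta)\kappa=0$. Since $\hat\beta=\beta/\gamma$, this proves i). Together with $\gamma\kappa=\kappa$, it also shows that $(1-\beta)\kappa=0$.

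*Step 5: the stationary case.* Now $x_1\overset d=x/\delta$ and $\tilde x_1\overset d=\tilde x/\tilde\delta$. The second agent's costs in the first two periods of the window are those of the first agent shifted by $\kappa$. Comparing the diameters of the supports gives $\tilde\delta=\delta$, and comparing means then gives $\kappa=\kappa/\delta$. So $\kappa=0$ unless $\beta=\delta=1$. In that case both means are zero by the normalization, and again $\kappa=0$. Hence $\tilde F=F$. ∎

**Proof of Theorem 2.** Take two populations with the same data, and a constant $C$ that bounds both. Write $\vartheta=(\beta,\hat\beta,\delta,F)$. Let
$$H(\vartheta;\xi,\eta)=\sum_{p,q\ge0}h_{pq}(\vartheta)\,\xi^p\eta^q$$
be the function (5) for the window $\{T-2,T-1,T\}$. It depends on neither $T$ nor $\ell$. Each $h_{pq}$ is Borel, and it is bounded by the uniform bound in the proof of Lemma 2 and Cauchy's estimates. Also $h_{00}=1$.

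*Step 1: the moments of $h$.* Multiplying $x_t$ by $d>0$ replaces $S_t(z)$ by $S_t(z/d)$ and $\varphi_t(z)$ by $d\,\varphi_t(z/d)$. Doing so throughout a window therefore replaces $H(\xi,\eta)$ by $H(d\xi,d\eta)$. Hence, under deadline $T$,
$$H_j(\xi,\eta)=H\big(\vartheta;\,\delta^{3j-T}\xi,\ \delta^{3j-T}\eta\big).$$
Fix $J$ and indices $(p_j,q_j)_{j\le J}$. Put $r=\sum_j(p_j+q_j)$ and $s=3\sum_jj(p_j+q_j)$. Taking Taylor coefficients in Lemma 2 ii) shows that the two populations agree on
$$\mathbb E\Big[Y\,\delta^{\,s-rT}\prod_{j=1}^Jh_{p_jq_j}(\vartheta)\Big]\qquad\text{for all }T>3J.\tag{10}$$
Here $Y$ is either $1$ or $S_T(y+\ell)$. The latter does not depend on $T$, because $x_T=c_T/(\beta\delta)$.

If $r=0$, the power of $\delta$ in (10) equals one. If $r>0$, the linear span of $\{\delta^{s-rT}:T>3J\}$ consists of all products of $\delta^{s-r(3J+1)}$ with a polynomial in $\delta^{-r}$. By the Weierstrass theorem, such products approximate the constant one uniformly on $[1/C,1]$. In both cases the populations agree on $\mathbb E[Y\prod_jh_{p_jq_j}(\vartheta)]$.

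*Step 2: the distribution of $\vartheta$.* The sequence $h=(h_{pq})$ takes values in a countable product of compact intervals. By the Stone–Weierstrass theorem, a finite measure on this space is determined by its mixed moments. So the populations agree on the measure $\mathbb E[Y\,\mathbf 1_{h(\vartheta)\in\,\cdot\,}]$.

By Lemma 3, the map $\vartheta\mapsto h(\vartheta)$ is injective. Its domain is a Borel subset of a Polish space. By the Lusin–Souslin theorem, an injective Borel map between standard Borel spaces sends Borel sets to Borel sets (Kechris, 1995, Section 15.A). The populations therefore agree on $\mathbb E[Y\,\mathbf 1_{\vartheta\in\,\cdot\,}]$. With $Y=1$, they have the same distribution of $\vartheta$.

*Step 3: the penalty.* With $Y=S_T(y+\ell)$, the populations agree on $\mathbb P[x_T-\ell\ge y\mid\vartheta]$ for almost every $\vartheta$ and all rational $y$. So they agree on the conditional law of $x_T-\ell$ restricted to $\mathbb R$. This is the convolution of the law of $x_T$, which is determined by $\vartheta$, with the conditional law of $-\ell$ restricted to $\mathbb R$.

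The characteristic function of $x_T$ is entire, so its zeros are isolated. Dividing by it and using continuity shows that the conditional laws of $\ell$ agree on $\mathbb R$. The remaining mass is at $\ell=\infty$. ∎

**Proof of Corollary 2.** Fix a schedule $(m_1,\dots,m_k)$. Under deadline $T=kn$, offer $m_i$ in period $in$, and let all other payments tend to $-\infty$. For each agent, backward induction in (1) shows that the other periods are eventually neither chosen nor predicted to be chosen. Hence
$$W_{(i-1)n}=\mathbb E\big[g_i(W_{in},x_{in})\mid\mathcal I_{(i-1)n}\big],\qquad g_i(w,x)=w+(m_i-w-\beta x)\mathbf 1_{\gamma x<m_i-w},$$
where $g_k(-\infty,x)=m_k-\beta x$.

Let $w_i$ be the continuation values in the $k$-period problem of an agent with the same $(\beta,\hat\beta,F,\ell)$ and independent costs. We have $W_{kn}=w_k=-\ell$. For $i<k$, the variables $W_{in}$ are bounded uniformly in $n$. We claim that they converge to $w_i$ in probability.

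Suppose the claim holds for $i$, or that $i=k$. Since $x_{in}$ has a fixed atomless law, $g_i(W_{in},x_{in})-g_i(w_i,x_{in})\to0$ in probability, and so in $L^1$. Since information fades, $\mathbb E[g_i(w_i,x_{in})\mid\mathcal I_{(i-1)n}]\to w_{i-1}$ in $L^1$. This proves the claim for $i-1$.

Using atomlessness again, and then conditioning on $\mathcal I_{(j-1)n},\dots,\mathcal I_n$ in turn, we obtain for each agent
$$\mathbb P[\tau>jn]=\mathbb E\prod_{i\le j}\mathbf 1_{x_{in}\ge m_i-w_i}+o(1)=\prod_{i\le j}\mathbb P[x_1\ge m_i-w_i]+o(1).$$
By bounded convergence over agents, the data determine the data of the population with independent costs and the same distribution of $(\beta,\hat\beta,F,\ell)$. Theorem 2 applies to that population. ∎

**Proof of Theorem 3.** Take two populations with the same data. Let $\Theta$ be the union of their supports, so that $|\Theta|\le2N$, and let $\nu$ be the difference of the two distributions. Put $J=2N-1$, so that $3J<T$.

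Let $V_j\subseteq\mathbb R^\Theta$ be spanned by the functions $\theta\mapsto H_j(\theta;\xi,\eta)$ for real $\xi,\eta$. It contains the constants, because $H_j(\theta;0,0)=1$. Let $U_0$ be the space of constants, and let $U_j$ be spanned by the products of an element of $U_{j-1}$ with an element of $V_j$. Then $U_0\subseteq\dots\subseteq U_J$, and $\nu$ annihilates $U_J$ by Lemma 2.

If all inclusions are strict, then $\dim U_J\ge2N$. In this case $U_J=\mathbb R^\Theta$ and $\nu=0$.

Otherwise $U_j=U_{j-1}$ for some $j$. Then $U_{j-1}$ contains the constants and is closed under multiplication by $V_j$, so it contains every polynomial in elements of $V_j$. On the finite set $\Theta$, these polynomials comprise all functions that take equal values at types with the same $H_j$. By Lemma 3, they include the indicator of each value of $(\beta,\hat\beta)$. Under stationarity, they include the indicator of each value of $(\beta,\hat\beta,\delta,F)$. Since $\nu$ annihilates these indicators, the theorem follows. ∎

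**Proof of Theorem 4.** Let $k=2\bar T+1$, and choose disjoint intervals $I_1,\dots,I_k\subset[0,1]$. Let $g_i$ be a continuous, non-zero function supported in $I_i$, with $|g_i|<1$ and
$$\int g_i(c)\,dc=\int c\,g_i(c)\,dc=0 .$$
For $\sigma\in\{-1,1\}^k$, let $F_\sigma$ have density $1+\sum_i\sigma_ig_i$ on $[0,1]$. These distributions are regular and distinct. They have the same mean, so they remain distinct after normalization. Let the first population draw $\sigma$ uniformly subject to $\prod_i\sigma_i=1$, and the second uniformly subject to $\prod_i\sigma_i=-1$. As is well known, any $k-1$ of the signs are then independent and uniform in both populations.

For each $y$, the numbers $F_\sigma(y)$ and $\int_{-\infty}^yc\,dF_\sigma(c)$ depend only on the sign of the interval that contains $y$. If there is no such interval, they depend on no sign. Evaluating $S_t$ or $\varphi_t$ at one point therefore requires at most one sign.

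Fix $T\le\bar T$ and a schedule. The backward recursion computes an agent's distribution of $\tau$ by inspecting at most $2T\le k-1$ signs, each chosen on the basis of those inspected before. (If $\ell=\infty$, its first step uses only the common mean.) A run of this procedure that inspects $i$ distinct signs has probability $2^{-i}$ in both populations. Hence the two populations generate the same distribution of $\tau$. ∎

## References

Abaluck, J. and A. Adams-Prassl (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. *Quarterly Journal of Economics* 136.

Abbring, J. H., Ø. Daljord and F. Iskhakov (2020). Identifying present-biased discount functions in dynamic discrete choice models. Working paper, arXiv:2507.07286.

Brinch, C. N. (2007). Nonparametric identification of the mixed hazards model with time-varying covariates. *Econometric Theory* 23.

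Bunting, J. (2023). Continuous permanent unobserved heterogeneity in dynamic discrete choice models. arXiv:2202.03960.

Carrera, M., H. Royer, M. Stehr, J. Sydnor and D. Taubinsky (2022). Who chooses commitment? Evidence and welfare implications. *Review of Economic Studies* 89.

Heckman, J. J. and S. Navarro (2007). Dynamic discrete choice and dynamic treatment effects. *Journal of Econometrics* 136.

Heidhues, P. and P. Strack (2021). Identifying present bias from the timing of choices. *American Economic Review* 111. First version 2019, arXiv:1905.03959.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Laibson, D. (1997). Golden eggs and hyperbolic discounting. *Quarterly Journal of Economics* 112.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97.

Mahajan, A., C. Michel and A. Tarozzi (2025). Identification of time-inconsistent models: The case of insecticide treated nets. NBER Working Paper 27198; *Review of Economic Studies*.

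Martinez, S.-K., S. Meier and C. Sprenger (2023). Procrastination in the field: Evidence from tax filing. *Journal of the European Economic Association* 21.

McFadden, D. (1981). Econometric models of probabilistic choice. In C. Manski and D. McFadden (eds.), *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

O'Donoghue, T. and M. Rabin (1999). Doing it now or later. *American Economic Review* 89.

O'Donoghue, T. and M. Rabin (2001). Choice and procrastination. *Quarterly Journal of Economics* 116.

Strack, P. and D. Taubinsky (2022). Dynamic preference "reversals" and time inconsistency. NBER Working Paper 28961.

Tsubota, T. (2022). Identifying dynamic discrete choice models with hyperbolic discounting. arXiv:2111.10721.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47.
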